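# Q-Learning with Reward Machines in Mixed Cooperative-Competitive Games: A Counterexample to Nash Convergence and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Subramanian, Klassen & McIlraith (2026), cited below as SKM, state that their tabular algorithms for stochastic games with reward machines learn Nash Q-values under five assumptions, however accurate the opponent model is. **That theorem is false, so it cannot be proved at full strength.** This paper gives counterexamples, followed by a short proof of the exact condition under which the conclusion holds.

## Contribution(s)

1. Two-agent counterexamples to SKM's convergence theorem that satisfy all five assumptions. One of them applies to every opponent model.

   **Context:** These refute SKM's Theorems 1 and 4, and the guarantees claimed in their Theorems 2, 3, 5 and 6. Their experiments are not at issue.

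2. A necessary and sufficient condition for convergence in finite discounted games, under the usual learning-rate conditions.

   **Context:** The comparison process comes from Szepesvári & Littman (1999). Our proof cites no stochastic approximation theorem.

3. Nash convergence for a modified update, when agents know at each state whether the equilibrium is a global optimum or a saddle point. We also give finite-time bounds for unbiased updates under a covering assumption.

   **Context:** The modified update is Littman's (2001) friend-or-foe rule. It is not the update used by SKM.

## Abstract

We revisit the convergence of CROM, a multi-agent Q-learning algorithm with reward machines and opponent modelling. In repeated matching pennies, all of its published assumptions can hold while its error from the Nash Q-function equals $\gamma/(1-\gamma)$ at every step. For finite discounted games with Robbins–Monro learning rates, we prove that the iterates converge to a given table exactly when the running average of their bias at that table vanishes. The only probabilistic tool in this proof is the convergence of $L^2$-bounded martingales. The criterion gives Nash convergence for a friend-or-foe variant of CROM when each stage equilibrium is a global optimum or a saddle point, of a kind known to the agents. For unbiased updates with a probabilistic covering time, the same argument gives finite-time bounds under polynomial and linear learning rates.

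## 1 Introduction

Reward machines (RMs) describe temporally extended tasks by finite automata. SKM use them in multi-agent reinforcement learning (MARL) for general-sum games, where each agent knows only its own RM. Their main theorem says that Nash Q-values can then be learned without computing an equilibrium. Each agent simply maximizes over its own next action, with the others' next actions fixed at observed or predicted values.

There are two obstacles. First, the other agents may not be playing an equilibrium, for instance because they are exploring. Second, maximizing after their actions are fixed values the next state as though the agent could move last. Against a mixed strategy, this can be worth more than the equilibrium value.

We show that either obstacle alone defeats the theorem. Both introduce a bias into the update, and the average of this bias decides whether the iterates converge to the Nash Q-values.

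## 2 Background

A stochastic game has $N$ agents, a finite state set $S$, finite action sets $A^j$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. Write $A=\prod_jA^j$. The superscript $-j$ refers to all agents but $j$, and $\|\cdot\|$ is the maximum norm. A stationary joint policy is a *Nash equilibrium* (NE) if no agent can raise its value at any state by deviating alone.

A *stage game* is a tuple of payoffs $f^j:A\to\mathbb R$, extended to mixed actions by expectation. Following Hu & Wellman (2003), an equilibrium $\pi$ of a stage game is

- a *global optimum* if $f^j(\pi)=\max_af^j(a)$ for all $j$;
- a *saddle point* if $f^j(\pi^j,a^{-j})\ge f^j(\pi)$ for all $j$ and $a^{-j}$.

Besides Banach's fixed point theorem, we use three textbook facts.

**(F1)** A stationary joint policy is an NE if and only if, at every state, it plays an equilibrium of the stage game formed by its own Q-functions. This is Bellman's optimality criterion, applied to each agent with the other policies fixed (Puterman, 1994).

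**(F2)** A martingale bounded in $L^2$ converges almost surely (Williams, 1991).

**(F3)** Let $\zeta_1,\dots,\zeta_n$ be martingale differences. Suppose that, given the past, $\zeta_i$ lies in an interval of deterministic length $c_i$. Then $\Pr(\sum_i\zeta_i\ge\eta)\le\exp(-2\eta^2/\sum_ic_i^2)$ for $\eta>0$ (Hoeffding, 1963; Azuma, 1967).

## 3 Related Work

RMs and counterfactual updates are due to Toro Icarte et al. (2018; 2022). The global-optimum-or-saddle condition comes from Nash Q-learning (Hu & Wellman, 2003), whose update uses the equilibrium value itself. Bowling (2000) found a gap in an early analysis of that algorithm. Littman (2001) observed that an agent can compute either kind of value from its own payoffs if it is told which kind applies. Our Theorem 4 carries his result over to RMs, with the kind allowed to depend on the state.

The classical convergence proofs for Q-learning are those of Watkins & Dayan (1992), Tsitsiklis (1994) and Jaakkola et al. (1994). Regehr & Ayoub (2021) give an elementary account using an action-replay process and a cited Robbins–Monro theorem. Belomestny et al. (2026) give a single-agent proof from martingale convergence.

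The closest work to our proof is Szepesvári & Littman (1999), who compare the iterates with a process whose targets are frozen at the limit. Szita et al. (2002) extend that comparison to persistent perturbations. Necessary and sufficient conditions on averaged noise also have precedents (Wang et al., 1996). We claim none of these ideas. We combine them into a short two-sided estimate that permits arbitrary opponents.

The finite-time proof uses epochs, as in Even-Dar & Mansour (2003). It measures noise at a fixed table, as in Wainwright (2019) and Peng (2026). For sharper single-agent rates under other learning rates, see Qu & Wierman (2020) and Peng (2026).

## 4 Reward Machines for Stochastic Games

**Definition 1 (SGRRM, after SKM).** A stochastic game with rewards specified by RMs gives each agent $j$ a finite set $U^j$ of RM states, an initial RM state, a labelling $\mathcal L^j$ of game states by events, a transition function $\delta^j$, and an output function $\sigma^j$. When the game moves to $s'$, the RM moves from $u$ to $u'=\delta^j(u,\mathcal L^j(s'))$ and pays $r=\sigma^j(u,u')$.

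Fix an agent $j$, whose index we often omit. Write $z=(s,u)$, and let $X$ be the set of *entries* $x=(z,a)$. A *table* is a function $X\to\mathbb R$. In episodic games, $X$ contains only nonterminal $z$, and all tables and values are zero at terminal $z$.

An entry $x=(s,u,a)$ and a next state $s'$ determine the reward $r$ and the successor $z'=(s',u')$. Let $\mathbb E_x$ denote expectation over $s'\sim p(\cdot\mid s,a)$. Under Assumption 3 below, $z$ is a common state for all agents. The *Nash Q-function* of an NE $\pi_*$ then satisfies

$$Q_*(x)=\mathbb E_x[r+\gamma v_*(z')],\qquad v_*(z)=Q_*(z,\pi_*(z)).\tag{1}$$

## 5 MARL with Reward Machines

At time $t$ the agents play $a_t$ in state $s_t$ and observe a next state $s'_t$. Agent $j$ then updates a set $X_t$ of entries. SKM's *cross-product baseline* updates only $(s_t,u_t,a_t)$. *CROM* updates $(s_t,u,a_t)$ for every $u$, and tabular QROM is the same algorithm as CROM.

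Starting from an arbitrary fixed table $Q_0$, the update for $x\in X_t$ is

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)Y_t(x;Q_t),\qquad Y_t(x;Q)=r+\gamma B_{t,x}\big(Q(z',\cdot)\big),\tag{2}$$

where $r$ and $z'$ are computed from $x$ and $s'_t$. For $x\notin X_t$, set $\alpha_t(x)=0$ and $Y_t(x;\cdot)=0$. SKM's *backup* is

$$B_{t,x}(f)=\max_{b^j}f(b^j,b^{-j}_{t,x}).\tag{3}$$

Here $b^{-j}_{t,x}$ is the opponent model's prediction in their Algorithms 1 and 2, and the observed next action in their Section 6. We cover both versions.

Let $\mathcal F_t$ be the history up to and including the choice of $a_t$ and $\alpha_t$. Given $\mathcal F_t$, the state $s'_t$ has law $p(\cdot\mid s_t,a_t)$. Call a backup *admissible* if it is $\mathcal F_{t+1}$-measurable and satisfies

$$B_{t,x}(0)=0,\qquad |B_{t,x}(f)-B_{t,x}(f')|\le\|f-f'\|.$$

Both versions of (3) are admissible. When we evaluate $Y_t(x;\cdot)$ at another table, $b^{-j}_{t,x}$ keeps its realized value.

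CROM may process $X_t$ sequentially, so that the table read by $Y_t$ has some entries from $Q_t$ and others from $Q_{t+1}$. All our proofs allow this.

## 6 Theoretical Results

We restate SKM's assumptions with their numbering. Proofs are in Appendices C–F.

**Assumption 1.** Rewards are bounded, and each state, RM state and action occurs infinitely often.

**Assumption 2.** The learning rates lie in $[0,1]$. Almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every entry $x$.

**Assumption 3.** Any one agent's RM state determines those of the others.

**Assumption 4.** In each stage game, the equilibrium is a global optimum or a saddle point.

**Assumption 5.** There is an integer $L$ such that, conditionally on any past, the next $L$ steps visit every entry with probability at least $1/2$.

Assumption 4 may refer to the stage games $(Q_*^j(z,\cdot))_j$ or to the stage games $(Q_t^j(z,\cdot))_j$ met during learning. We say that it holds in *strong form* if each of these games has exactly one equilibrium, and these equilibria are either all global optima or all saddle points.

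A *standard run* uses the rate $n^{-\omega}$ at the $n$th update of each entry, for some $\omega\in(1/2,1]$. In such a run, each agent independently plays a uniform action with a fixed probability $\rho\in(0,1]$, and otherwise acts greedily against its prediction.

SKM's Theorems 1 and 4 assert that Assumptions 1–5 imply $Q_t\to Q_*$ for the baseline and for CROM. Our first result refutes both.

**Theorem 1 (Counterexample).** *For every $\gamma\in(0,1)$, there are a two-agent SGRRM and initial tables with the following property. In every standard run of the baseline or CROM, with any rule for choosing $b^{-j}_{t,x}$ in (3), Assumptions 1–5 hold, with Assumption 4 in strong form. Nevertheless, for every NE and both agents,*

$$\|Q_t-Q_*\|=\frac{\gamma}{1-\gamma}\qquad\text{for all }t.$$

No horizon achieves an accuracy $\epsilon<\gamma/(1-\gamma)$ in this game, so SKM's finite-time guarantees also fail.

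To state the corrected theorem, fix a table $q$. Define the *bias at $q$* by

$$d_t(x)=\mathbb E[Y_t(x;q)\mid\mathcal F_t]-q(x)\quad\text{for }x\in X_t,$$

and $d_t(x)=0$ otherwise. Its running average is given by

$$\bar d_0=0,\qquad \bar d_{t+1}(x)=(1-\alpha_t(x))\bar d_t(x)+\alpha_t(x)d_t(x).$$

**Theorem 2 (Exact criterion).** *Run the baseline or CROM with any admissible backup, under Assumption 2. For every fixed table $q$, almost surely,*

$$\frac{\limsup_t\|\bar d_t\|}{1+\gamma}\;\le\;\limsup_t\|Q_t-q\|\;\le\;\frac{\limsup_t\|\bar d_t\|}{1-\gamma}.$$

*In particular, outside a null set, $Q_t\to q$ if and only if $\bar d_t\to0$.*

For SKM's backup and $q=Q_*$, equation (1) gives, for $x\in X_t$,

$$d_t(x)=\gamma\,\mathbb E\Big[\max_{b^j}Q_*(z',b^j,b^{-j}_{t,x})-v_*(z')\,\Big|\,\mathcal F_t\Big].\tag{4}$$

The hypothesis missing from SKM's theorem is therefore exactly that the running average of (4) tends to zero. The condition becomes explicit when the law of $b^{-j}_{t,x}$ has a limit.

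**Corollary 1.** *Use backup (3), under Assumption 2. Suppose there is a fixed kernel $\mu$ such that, almost surely, for each $x$ and each possible nonterminal successor $z'=(s',u')$,*

$$\Pr(b^{-j}_{t,x}=\cdot\mid\mathcal F_t,\,s'_t=s')\to\mu(\cdot\mid z')$$

*along the update times of $x$. Then $Q_t$ converges almost surely to the unique fixed point $Q_\mu$ of*

$$(H_\mu Q)(x)=\mathbb E_x\Big[r+\gamma\sum_b\mu(b\mid z')\max_{b^j}Q(z',b^j,b)\Big].$$

*Suppose also that Assumption 3 holds and that $\mu=\pi_*^{-j}$ for an NE $\pi_*$. If at each $z$ either $\pi_*^{-j}(z)$ is pure or $\pi_*(z)$ is a global optimum of the stage game of $Q_*$, then $Q_\mu=Q_*$.*

Some condition on $b^{-j}_{t,x}$ is needed even in cooperative games. Moreover, no other update can give SKM's guarantee from the same information.

**Theorem 3.** *Let $\gamma=1/4$.*

*(a) There is a two-agent SGRRM with identical rewards in which every standard run of the baseline or CROM, started at $Q_0=Q_*$ and using observed actions in (3), satisfies Assumptions 1–5, with Assumption 4 in strong form. Yet $Q_t\to Q_*-\rho/6$ almost surely.*

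*(b) There are two SGRRMs, differing only in agent 2's rewards, that satisfy Assumption 3, Assumption 4 for $Q_*$, and Assumptions 1 and 5 under uniform play. Under that play, no estimates computed from the states, the joint actions and agent 1's RM converge in probability to $Q^1_*$ in both games.*

It is enough to tell the agents which case of Assumption 4 applies. Give each $z$ a fixed label, *friend* or *foe*. Replace (3) by Littman's backup $B_{t,x}=B_{z'}$, where

$$B_z(f)=\begin{cases}\max_{a}f(a)&\text{if }z\text{ is labelled friend},\\[2pt] \max_{\nu}\min_{a^{-j}}f(\nu,a^{-j})&\text{if }z\text{ is labelled foe},\end{cases}\tag{5}$$

and $\nu$ ranges over mixed actions of agent $j$. An equilibrium *fits* a friend label if it is a global optimum, and a foe label if it is a saddle point.

**Theorem 4 (Nash convergence with known labels).** *Let all agents run the baseline or CROM with backup (5), under Assumptions 2 and 3. Assume one of the following forms of Assumption 4.*

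*(i) There is an NE $\pi_*$ such that, at every $z$, $\pi_*(z)$ fits the label in the stage game of $Q_*$.*

*(ii) Almost surely, for every $z$ and infinitely many $t$, the stage game of $Q_t$ at $z$ has an equilibrium that fits the label.*

*Then $Q^j_t\to Q^j_*$ almost surely for every $j$. In case (ii), $Q_*$ is the Nash Q-function of some NE.*

We turn to finite-time bounds. Fix a table $q$ and a constant

$$K\ge\max\{\|Q_0\|,\ \|q\|,\ \max|\sigma^j|/(1-\gamma)\}.\tag{6}$$

For $0<\epsilon\le K$, $0<\delta<1$ and $\omega\in(1/2,1]$, put

$$\beta=\frac{1-\gamma}2,\quad \lambda=\frac K{\beta\epsilon},\quad \Lambda=\ln\frac{128|X|\lambda^4}{\delta},\quad n_0=\big\lceil(4\lambda^2\Lambda)^{1/\omega}\big\rceil,\quad k=\Big\lceil\frac1\beta\ln\frac{4K}\epsilon\Big\rceil.$$

**Theorem 5 (Finite time).** *Run the baseline or CROM with an admissible backup whose bias at $q$ is identically zero. Suppose Assumption 5 holds and the $n$th update of each entry has rate $n^{-\omega}$. With probability at least $1-\delta$, we have $\|Q_t-q\|\le\epsilon$ for all $t\ge T$, where*

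$$T=\begin{cases}\big\lceil\max\{8Ln_0,\ (16Lk)^{1/(1-\omega)}\}\big\rceil&\text{if }1/2<\omega<1,\\[2pt] 4Ln_0(4L+1)^k&\text{if }\omega=1.\end{cases}$$

The bias is zero at $q=Q_*$ in the setting of Theorem 4. For SKM's own backup, it is zero at $q=Q_\mu$ when the conditional law in Corollary 1 equals $\mu$ exactly.

**Significance of Results:** Theorem 2 applies to SKM's algorithms unchanged, and its condition cannot be weakened because it is also necessary. Theorem 4 obtains the Nash conclusion for any behaviour consistent with Assumption 2. Each agent needs only the labels and its own table, and solves at most one linear program per update.

## 7 Reflection

**The gap in the published proof.** Equation 9 of SKM contains a term $C^j_t$, equal to $\gamma$ times the difference between backup (3) and the Nash value. Their proof needs $C^j_t\to0$, and supports this by showing that equilibria of the same kind have the same value. But (3) need not be the value of any equilibrium. In the game of Theorem 1, $C^j_t$ is a positive constant.

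**What makes the corrected proof short.** We evaluate the noisy targets at a fixed table, so the noise is bounded and can be treated one entry at a time. The iterates are also bounded, so we can take an upper limit of the error and solve a single inequality for it. The asymptotic proof needs no Nash operator, replay process, rescaling argument or epochs.

## 8 Concluding Remarks

Assumptions 1–5 do not make CROM or the cross-product baseline converge to Nash Q-values. Under these assumptions, convergence holds exactly when the bias (4) averages out. The friend-or-foe backup removes the bias when the kind of each stage equilibrium is known.

## A Appendix Preamble

Appendix B lists limitations. Appendix C proves the main counterexample, and Appendix D proves the convergence criterion. Appendix E derives its consequences, and Appendix F proves the finite-time bounds. No result of SKM is used.

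## B Limitations

1. All results are tabular. They concern Q-values and do not assert that the agents' behaviour converges.
2. Corollary 1 assumes a limiting law for $b^{-j}_{t,x}$. We do not show that self-play produces one. For CROM with observed actions, the hypothesis can fail even against stationary opponents, who respond to the actual RM state rather than the counterfactual one.
3. Theorem 4 changes the backup and requires labels.
4. Theorem 5 gives the same bound for CROM and the baseline. We do not prove the reduction of covering time by a factor $|U^j|$ claimed by SKM, and we do not claim optimal rates.

## C Proof of Theorem 1

**Proof Sketch:** In matching pennies, an agent can win against any fixed action of its opponent. Backup (3) therefore credits both agents with winning every future round.

**Lemma 1.** *Let $(g^1,g^2)$ be a stage game with two actions per agent. There is an SGRRM in which the joint action $a$ pays $g^j(a)$ to agent $j$ at every $z$, and in which every standard run satisfies Assumptions 1, 2, 3 and 5.*

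*Proof.* Identify $A$ with $\mathbb Z_4$. Let $S$, $U^1$, $U^2$ and the event sets all be $\mathbb Z_4$, and start both RMs at $0$. Set

$$s'=a,\qquad \mathcal L^j(s)=s,\qquad \delta^j(u,e)=u+e,\qquad \sigma^j(u,u')=g^j(u'-u).$$

The reward is $g^j(a)$ from every RM state. The two RM states always agree, which gives Assumption 3.

From $(s,u)$, the three joint actions $\bar u-\bar s-u,\ \bar s,\ \bar a$ visit any prescribed entry $(\bar s,\bar u,\bar a)$. So some sequence of $192$ joint actions visits all $64$ entries. In a standard run, each joint action has conditional probability at least $(\rho/2)^2$ at every step. Hence Assumption 5 holds with $L$ a large enough multiple of $192$. Every entry is then visited infinitely often almost surely. This gives Assumption 1 and, with rates $n^{-\omega}$, Assumption 2. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $A^j=\{-1,1\}$ and $g^1(a)=a^1a^2=-g^2(a)$. Each agent can secure value $0$ by playing uniformly, and the two values sum to $0$. Thus uniform play is an NE, and every NE has $v^j_*=0$ and $Q^j_*(z,a)=g^j(a)$.

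Initialize $Q^j_0(z,a)=g^j(a)+\gamma/(1-\gamma)$. For either value of $b^{-j}$, we have $\max_{b^j}g^j(b^j,b^{-j})=1$. Every target computed from $Q^j_0$ is therefore

$$g^j(a)+\gamma\Big(1+\frac\gamma{1-\gamma}\Big)=g^j(a)+\frac\gamma{1-\gamma}=Q^j_0(z,a).$$

No update changes the table, so $Q^j_t-Q^j_*=\gamma/(1-\gamma)$ at every entry and every time.

Every stage game of $Q_t$ or $Q_*$ is matching pennies plus a constant. Its only equilibrium is uniform play. This is a saddle point, because an agent who plays uniformly has the same expected payoff whatever the other does. So Assumption 4 holds in strong form. ∎

## D Proof of Theorem 2

**Proof Sketch:** Rerun the updates with every target evaluated at $q$. The error of this frozen process is $\bar d_t$ plus a vanishing term. Its asymptotic distance from $Q_t$ is at most $\gamma$ times the asymptotic error of $Q_t$.

**Lemma 2.** *Let $w_{t+1}=(1-\alpha_t)w_t+\alpha_ty_t$, with $\alpha_t\in[0,1]$. If $|y_i|\le c$ for $\tau\le i<t$, then*

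$$|w_t|\le\theta|w_\tau|+(1-\theta)c,\qquad\text{where }\theta=\prod_{i=\tau}^{t-1}(1-\alpha_i).\tag{7}$$

*If $\sum_t\alpha_t=\infty$, then $\limsup_t|w_t|\le\limsup_t|y_t|$.*

*Proof.* Inequality (7) follows by induction on $t$. For the second claim, take any $c>\limsup_t|y_t|$ and a large enough $\tau$. Then use $\theta\le\exp(-\sum_{i=\tau}^{t-1}\alpha_i)\to0$. ∎

**Lemma 3.** *Let $\alpha_t$ be $\mathcal F_t$-measurable and satisfy Assumption 2. Let $\xi_t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. If $w_{t+1}=(1-\alpha_t)w_t+\alpha_t\xi_t$, then $w_t\to0$ almost surely.*

*Proof.* For each integer $m$, the partial sums of $\sum_t\alpha_t\xi_t\mathbf 1\{\sum_{i\le t}\alpha_i^2\le m\}$ form a martingale bounded in $L^2$, so they converge by (F2). Almost surely, some $m$ makes all the indicators equal to $1$. Hence the tails $R_t=\sum_{i\ge t}\alpha_i\xi_i$ exist and tend to $0$. Since

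$$w_{t+1}+R_{t+1}=(1-\alpha_t)(w_t+R_t)+\alpha_tR_t,$$

Lemma 2 gives $w_t+R_t\to0$. ∎

*Proof of Theorem 2.* Take $K$ as in (6). If $\|Q\|\le K$, then $|Y_t(x;Q)|\le(1-\gamma)K+\gamma K=K$. Induction over single updates gives $\|Q_t\|\le K$. Put $e_t=\|Q_t-q\|$ and $e=\limsup_te_t$, so that $e\le2K$.

Define the frozen process by $P_0=Q_0$ and

$$P_{t+1}(x)=(1-\alpha_t(x))P_t(x)+\alpha_t(x)Y_t(x;q).$$

By admissibility, $D_t=Q_t-P_t$ satisfies

$$D_{t+1}(x)=(1-\alpha_t(x))D_t(x)+\alpha_t(x)y_t(x),\qquad |y_t(x)|\le\gamma\max\{e_t,e_{t+1}\}.\tag{8}$$

The term $e_{t+1}$ accounts for sequential processing of $X_t$. Since $X$ is finite, Lemma 2 gives $\limsup_t\|D_t\|\le\gamma e$.

Next, $w_t=P_t(x)-q(x)-\bar d_t(x)$ satisfies the recursion of Lemma 3, with

$$\xi_t(x)=Y_t(x;q)-\mathbb E[Y_t(x;q)\mid\mathcal F_t].$$

So $w_t\to0$ almost surely for every $x$. Therefore $Q_t-q=\bar d_t+D_t+o(1)$, and

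$$\Big|\,e-\limsup_t\|\bar d_t\|\,\Big|\le\gamma e.$$

Rearranging gives both bounds. ∎

**Remark.** In the game of Theorem 1, the bias at $q=Q_*+\gamma/(1-\gamma)$ is zero. By Theorem 2, standard runs converge to this wrong table from every initialization.

## E Proof of Corollary 1, Theorem 3 and Theorem 4

**Proof Sketch:** For each convergence claim, we find a table at which the bias vanishes and apply Theorem 2. Theorem 3(b) uses two games that agent 1 cannot distinguish.

*Proof of Corollary 1.* The map $H_\mu$ is a $\gamma$-contraction, so it has a unique fixed point $Q_\mu$. By hypothesis, along the update times of $x$, the bias at $Q_\mu$ tends to $(H_\mu Q_\mu)(x)-Q_\mu(x)=0$. At other times it is zero. Lemma 2 gives $\bar d_t\to0$, and Theorem 2 gives $Q_t\to Q_\mu$.

For the last claim, (1) shows that it suffices to prove

$$\sum_b\pi_*^{-j}(b\mid z)\max_{b^j}Q_*(z,b^j,b)=v_*(z).$$

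If $\pi_*^{-j}(z)$ is pure, this says that $\pi^j_*(z)$ is a best reply, which holds by (F1). In general, the left side lies between $v_*(z)$ and $\max_aQ_*(z,a)$. These two numbers coincide at a global optimum. ∎

*Proof of Theorem 3.* (a) Apply Lemma 1 with $A^j=\{0,1\}$ and $g^1=g^2=g$, where $g(a)=a^1+a^2$. Let $\mathcal C$ be the set of tables with $Q(z,a)-g(a)\in[0,2/3]$ at every entry.

For a table in $\mathcal C$, changing either agent's action from $0$ to $1$ raises the entry by at least $1/3$. So any stage game formed from two such tables has the unique equilibrium $(1,1)$, which is a global optimum.

Every policy has values in $[0,8/3]$, so its Q-function lies in $\mathcal C$. By (F1), the only NE plays $(1,1)$ everywhere. Hence $Q_*=g+2/3$.

A target computed from a table in $\mathcal C$ lies in $g(a)+\frac14[0,8/3]$. Thus the iterates stay in $\mathcal C$, and Assumption 4 holds in strong form. The greedy action is always $1$, so the opponent's next action has conditional mean $1-\rho/2$. For $q=g+\kappa$, with $\kappa$ constant, and $x\in X_t$,

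$$\mathbb E[Y_t(x;q)\mid\mathcal F_t]=g(a)+\tfrac14(2-\rho/2+\kappa).$$

This equals $q(x)$ when $\kappa=2/3-\rho/6$. Theorem 2 gives $Q_t\to Q_*-\rho/6$.

(b) Take the game in (a), and the game obtained from it by setting $g^2=-g$. In the second game, agent 1 secures at least $1$ per step by playing $1$, and agent 2 holds it to at most $1$ by playing $0$. So $v^1_*=4/3$ and $Q^1_*=g+1/3=-Q^2_*$. Each stage game of $Q_*$ has the unique equilibrium $(1,0)$, which is a saddle point.

Uniform play is the case $\rho=1$, so Lemma 1 supplies the other assumptions. Agent 1's data have the same law in both games. Its estimates therefore cannot converge in probability to $g+2/3$ in one and to $g+1/3$ in the other. ∎

*Proof of Theorem 4.* Maxima, minima and averages are nonexpansive in the maximum norm, so (5) is admissible. The map sending $Q$ to the table $x\mapsto\mathbb E_x[r+\gamma B_{z'}(Q(z',\cdot))]$ is therefore a $\gamma$-contraction. Let $q^j$ be its fixed point for agent $j$. The bias at $q^j$ is zero, so Theorem 2 gives $Q^j_t\to q^j$ almost surely.

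To identify $q^j$, we claim that if an equilibrium $\pi$ of a stage game $(f^j)_j$ fits the label of $z$, then

$$f^j(\pi)=B_z(f^j).\tag{9}$$

For a global optimum, this is the definition. At a saddle point, $\pi^j$ secures $f^j(\pi)$ against every $a^{-j}$. Conversely, any $\nu$ earns at most $f^j(\pi)$ against $\pi^{-j}$, and hence against some $a^{-j}$. This proves (9).

In case (i), equations (1) and (9) show that $Q^j_*$ is the fixed point $q^j$.

In case (ii), fix a sample path on which the hypothesis holds and all tables converge. For each $z$, take a convergent subsequence of the fitting equilibria, with limit $\pi(z)$. Being an equilibrium and fitting the label are closed conditions on payoffs and strategies. So $\pi(z)$ is a fitting equilibrium of $(q^j(z,\cdot))_j$. By (9),

$$q^j(x)=\mathbb E_x[r+\gamma q^j(z',\pi(z'))].$$

The unique solution of this equation is agent $j$'s Q-function under $\pi$. By (F1), $\pi$ is an NE. ∎

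## F Proof of Theorem 5

**Proof Sketch:** With high probability, the frozen process stays within $\beta\epsilon$ of $q$ once each entry has had $n_0$ updates. Each later epoch shrinks the remaining error by a factor $1-\beta$.

*Proof.* Keep the notation of Appendix D, and put $\eta=\beta\epsilon$. Note that $\lambda\ge2$.

*Step 1: the frozen process.* Fix $x$, and let $t_1<t_2<\cdots$ be its update times. These are stopping times, and they are almost surely finite by Assumption 5. Because the bias is zero, the variables $\zeta_i=Y_{t_i}(x;q)-q(x)$ satisfy $\mathbb E[\zeta_i\mid\mathcal F_{t_i}]=0$. Each $\zeta_i$ is $\mathcal F_{t_{i+1}}$-measurable and lies in a fixed interval of length $2K$.

The first learning rate is $1$. So at any time $t$ by which $x$ has had exactly $n\ge1$ updates,

$$P_t(x)-q(x)=\sum_{i=1}^nW_i\zeta_i,\qquad W_i=i^{-\omega}\prod_{l=i+1}^n(1-l^{-\omega}),\qquad \sum_{i=1}^nW_i=1.$$

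The weights are deterministic, and $W_i/W_{i+1}=((i+1)^\omega-1)/i^\omega\le1$. Hence $\sum_iW_i^2\le W_n=n^{-\omega}$. By (F3), for $n\ge n_0$,

$$\Pr\Big(\Big|\sum_iW_i\zeta_i\Big|>\eta\Big)\le2\exp\Big(-\frac{n^\omega}{2\lambda^2}\Big)\le2\exp(-\Lambda)\exp\Big(-\frac{\sqrt n}{4\lambda^2}\Big).$$

We have $\int_0^\infty\exp(-\sqrt y/(4\lambda^2))\,dy=32\lambda^4$. Summing over all $x$ and $n\ge n_0$ therefore gives a failure probability of at most $64|X|\lambda^4\exp(-\Lambda)=\delta/2$.

*Step 2: the epochs.* Divide a fixed interval of $4Lm$ steps into $4m$ blocks of length $L$. Each block visits all entries with conditional probability at least $1/2$. Apply (F3) to the centred indicators of these events. Except with probability $\exp(-m/2)$, at least $m$ blocks succeed, so every entry is updated at least $m$ times.

Set $\tau_0=4Ln_0$ and $\tau_{i+1}=\tau_i+4Lm_i$ for $0\le i<k$, where

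$$m_i=\lceil T^\omega\rceil\quad\text{if }\omega<1,\qquad m_i=\tau_i\quad\text{if }\omega=1.$$

If $\omega=1$, then $\tau_k=T$. If $\omega<1$, then $\tau_k\le T/2+8LkT^\omega\le T$.

The numbers $n_0$ and $m_i$ are all at least $2\Lambda$, and $k+1\le2+4\lambda\le5\lambda$. So, except with probability $5\lambda\exp(-\Lambda)\le\delta/2$, every entry is updated at least $n_0$ times before $\tau_0$ and at least $m_i$ times in each $[\tau_i,\tau_{i+1})$.

From now on, work outside the two failure events. Then $\|P_t-q\|\le\eta$ for all $t\ge\tau_0$. Moreover, for every $x$ and $i<k$,

$$\prod_{t=\tau_i}^{\tau_{i+1}-1}(1-\alpha_t(x))\le\frac12.\tag{10}$$

For $\omega<1$, this holds because the epoch contains at least $T^\omega$ updates of $x$, each with rate at least $T^{-\omega}$. For $\omega=1$, the product telescopes to $n/(n+m)$, where $n\le\tau_i$ counts the earlier updates and $m\ge\tau_i$ counts those in the epoch.

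*Step 3: contraction.* Let $c=\gamma\eta/(1-\gamma)$, so that $\gamma(c+\eta)=c$, and let $h_i=2K(1-\beta)^i$. We show by induction on $i\le k$ that

$$\|D_t\|\le c+h_i\qquad\text{for all }t\ge\tau_i.$$

The case $i=0$ follows from $\|Q_t\|,\|P_t\|\le K$. Suppose the claim holds for some $i<k$. For $t\ge\tau_i$, we have $e_t\le c+h_i+\eta$, so (8) gives $|y_t(x)|\le c+\gamma h_i$. For $t\ge\tau_{i+1}$, apply (7) with $\tau=\tau_i$. By (10), $\theta\le1/2$, and so

$$|D_t(x)|\le\theta(c+h_i)+(1-\theta)(c+\gamma h_i)\le c+\frac{1+\gamma}2h_i=c+h_{i+1}.$$

Finally, for $t\ge T\ge\tau_k$,

$$\|Q_t-q\|\le\eta+c+h_k\le\frac{\eta}{1-\gamma}+2K\exp(-\beta k)\le\frac\epsilon2+\frac\epsilon2=\epsilon.\qquad∎$$
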